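# Deterministic Rényi privacy certificates for all convex quartic mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi privacy loss of an exponential mechanism is determined by normalising constants that are usually intractable. Available certificates are therefore either conservative or based on Monte Carlo estimates. We remove both limitations when the negative log-density is a convex polynomial of degree four. We give a deterministic algorithm that approximates the normalising constant to any relative accuracy in quasi-polynomial time, with no assumption on curvature, conditioning, sparsity or interaction strength. This yields arbitrarily tight certificates for full releases with a log-concave escort, and for task projections of polylogarithmic dimension. The main ingredient is a reverse Cramér–Rao inequality: for every such density, the Fisher information matrix is at most a polylogarithmic multiple of the inverse covariance.

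## 1 Introduction

A privacy guarantee should be a proved upper bound on what a mechanism reveals. It should also be close to the truth, because any slack is paid for with extra noise. For Rényi differential privacy (RDP; Mironov, 2017) and its Pufferfish version (Pierquin et al., 2024), both demands are met by the Gaussian mechanism, whose divergence has a closed form. Numerical accountants (Koskela et al., 2020) meet them when the law of the privacy loss is known. For a high-dimensional exponential mechanism, that law is unknown.

Wirth, Trauthwein and Reinert (2026) approach this problem through a kernel Stein discrepancy (KSD) between one output law and an escort distribution. They also ask for task-aware guarantees, which concern only a projection of the output. Their high-dimensional non-Gaussian examples are densities with convex quartic potentials, and three difficulties remain there.

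First, their bound contains Poincaré and coercivity constants, and in their Table 1 it exceeds the estimated divergence by factors between 2.3 and 4.25. Second, the bound is itself evaluated by MCMC, so the reported number is an estimate. Third, the divergence of a projected release is identified only for Gaussian mechanisms.

We ask whether the privacy loss of these mechanisms can be certified to arbitrary accuracy, deterministically, from convexity alone. We

1. prove that the Fisher information of any convex quartic density is within a polylogarithmic factor of its inverse covariance, and derive a transport inequality (Section 3);
2. deduce closed-form privacy bounds that need no Poincaré or coercivity assumption (Corollary 3.3);
3. give a deterministic quasi-polynomial approximation scheme for $\int e^{-V}$, for every convex quartic $V$ (Section 4);
4. turn it into arbitrarily tight full and task-aware certificates (Section 5).

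Randomised polynomial-time integration of log-concave functions is classical (Lovász and Vempala, 2006), but its output is correct only with high probability. Sampling-free accountants have been developed for other mechanisms (Schuchardt and Kalinin, 2026). The analytic bound of Gopi et al. (2022) is sharp over all strongly convex potentials with a Lipschitz change, but can be loose for a given mechanism.

Deterministic integration is much less developed. For convex bodies given by an oracle it takes exponential time (Bárány and Füredi, 1987). The methods of Gamarnik and Smedira (2024) and Barvinok (2024, 2026) do not need convexity, but require interactions that are weak relative to the combinatorics of the model. We know of no published deterministic subexponential scheme for general convex quartics.

Our algorithm is a complexity result and is not practical as it stands. Like the escort KSD, it certifies a given pair of output laws. It does not search over infinitely many neighbouring datasets.

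## 2 Preliminaries

**Notation and definitions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a matrix $A$ put $A[u]=u^\top Au$. The letter $g$ denotes a standard Gaussian vector, $W_2$ is the quadratic Wasserstein distance, and $C,c>0$ are universal constants that may change between occurrences. The relation $a\lesssim b$ means
$$a\le C\log^C(3d/\epsilon)\,b,$$
where $\epsilon$ is the tolerance in the statement at hand, and $\epsilon=1$ if there is none.

For densities $p,q$ and $\alpha>1$, the Rényi divergence is $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$. The escort $Q_{\alpha|P}$ has density proportional to $q^\alpha p^{1-\alpha}$. A *task* is a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns, and $P_U$ is the law of $U^\top X$ for $X\sim P$.

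**Convex quartic laws.** A *convex quartic law* has density $e^{-V}/Z(V)$ on $\mathbb R^d$, where $V$ is a convex polynomial of degree at most four. We denote its mean by $m$ and its covariance by $\Sigma$. It is *isotropic* if $m=0$ and $\Sigma=I$.

For $B\ge2$, let $\mathcal V_B$ be the set of such $V$ whose coefficients are at most $B$ in absolute value and which satisfy $V(x)\ge|x|/B-B$. Every convex quartic law has its potential in some $\mathcal V_B$. Algorithms receive $B$ and the coefficients, with convexity as a promise. Their cost is the number of arithmetic operations and evaluations of elementary functions.

Put $H=\nabla^2V$, and let $F=\frac12\nabla^4V$, a constant symmetric four-linear form. Then
$$H(x+z)=H(x)+H'(x;z)+\Phi(zz^\top),\tag{1}$$
where $H'(x;z)=\nabla^3V(x)(z,\cdot,\cdot)$, and $\Phi$ is the linear map on symmetric matrices with $\Phi(zz^\top)=F(z,z,\cdot,\cdot)$. Convexity makes $\Phi$ order preserving. We abbreviate $F(z)=F(z,z,z,z)$ and set
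$$\kappa=\|\Phi(I)\|,\qquad N(z)=\|\Phi(zz^\top)\|^{1/2}=\sup_{|u|=1}F(z,z,u,u)^{1/2}.$$
Thus $N$ is a seminorm and $N(z)\le\sqrt\kappa\,|z|$.

**The Langevin KSD.** The Stein operator of $P$ is $\mathcal T_P\phi=\nabla\cdot\phi-\nabla V^\top\phi$. For a constant matrix kernel $K$, the discrepancy is $\operatorname{KSD}_K(P,Q)^2=K[\mathbb E_Q\nabla V]$.

## 3 Covariance and curvature

The Fisher information matrix of $P$ for location is $J=\mathbb E_PH=H(m)+\Phi(\Sigma)$. The Cramér–Rao inequality says that $J\succeq\Sigma^{-1}$. For convex quartic laws it can be reversed.

**Theorem 3.1 (Reverse Cramér–Rao inequality).** *Every convex quartic law on $\mathbb R^d$ satisfies*
$$\Sigma^{-1}\preceq J\preceq C\log^C(3d)\,\Sigma^{-1}.$$

Log-concavity alone gives no such bound, even for $d=1$: smooth approximations of a uniform law have bounded variance and unbounded Fisher information. For quartics, the difficulty is that $H(X)$ might be large on average while having a moving near-kernel, along which $X$ fluctuates freely. The proof excludes this by conditioning on the midpoint of two samples, which cancels the cubic term.

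The Hessian can still be very degenerate, as for $V=\sum_ix_i^4$. The following inequality replaces strong convexity.

**Theorem 3.2 (Transport inequality).** *Let $P$ be an isotropic convex quartic law and $\epsilon\in(0,1]$. Every law $Q$ with a smooth positive density and finite second moment satisfies*
$$W_2(Q,P)^2\le C\log^C(3d/\epsilon)\,\mathrm{KL}(Q\|P)+\epsilon.$$

Together these results extend the covariance-matched Gaussian formulas of Wirth et al. (2026), at a polylogarithmic cost.

**Corollary 3.3 (Closed-form certificates).** *There is $L=C\log^C(3d)$ such that the following hold for every convex quartic law $P$, all $\delta\in\mathbb R^d$ and all $\alpha>1$.*

*(a) Exponential mechanism. If $dQ/dP\propto e^{\delta^\top x}$, then*
$$D_\alpha(Q\|P)\le\frac L\alpha\operatorname{KSD}_\Sigma(P,Q_{\alpha|P})^2=L\alpha\,\delta^\top\Sigma\delta.$$

*(b) Additive noise. Let $Q$ be the translate of $P$ by $\delta$, let $U$ be a task of any dimension, and put $\Delta^2=\delta^\top U(U^\top\Sigma U)^{-1}U^\top\delta$. If $\alpha\Delta\le1/L$, then*
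$$L^{-1}\alpha\Delta^2\le D_\alpha(Q_U\|P_U)\le L\alpha\Delta^2.$$

The proofs for this section are in Appendix B.1.

## 4 Deterministic computation of normalising constants

**Theorem 4.1.** *There is a deterministic algorithm which, given $V\in\mathcal V_B$ and $\epsilon\in(0,1)$, computes $\log Z(V)$ to within $\epsilon$ at cost*
$$\exp\Big(C\log^C\frac{3d\log_2B}{\epsilon}\Big).$$

The cost remains quasi-polynomial in $d/\epsilon$ when $B$ is exponential in $d$.

**Remark 4.2 (Volumes).** If $V$ is a positive definite convex quartic form, then $\operatorname{vol}\{V\le1\}=Z(V)/\Gamma(1+d/4)$. Theorem 4.1 therefore approximates the volume of every such body to arbitrary relative accuracy. Examples are all central sections of $\ell_4$ balls and of Schatten-4 balls.

Call $P$ *rounded* if $|m|\le1$ and $\frac12I\preceq\Sigma\preceq2I$. The algorithm follows an annealing path, on which the moments of each law are used to round the next. For a rounded law it runs the implicit Langevin scheme
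$$X_0=0,\qquad X_t+h\nabla V(X_t)=X_{t-1}+\sqrt{2h}\,\xi_t,\qquad t=1,\dots,T,\tag{2}$$
with $h\le1$ and time horizon $\tau=hT\ge1$. We regard $X_T$ as a function of $\xi\in\mathbb R^{dT}$. Theorem 3.2 shows that a short horizon suffices.

**Proposition 4.3 (Gaussian noise).** *For $\epsilon\in(0,1)$ there are $\tau\lesssim1$ and $T\le(3d/\epsilon)^C$ such that $W_2(\mathcal L(X_T(g)),P)\le\epsilon$ for every rounded convex quartic law $P$.*

Theorem 3.1 implies that $w:=1+\|N(g)\|_2\lesssim1$ for rounded laws. As a result, a polylogarithmically small part of the noise acts essentially only through its low-order moments.

**Proposition 4.4 (Replacing the noise).** *Let $P$ be a rounded convex quartic law. Let $k\ge\max(12,\log_2T)$ be an integer and let $0<\eta\le(10^3\tau^2kw)^{-1}$. Suppose that the random vector $\zeta\in\mathbb R^{dT}$ has the same moments as $g$ up to degree $6k$. Then, for every $y\in\mathbb R^{dT}$, the first and second moments of $X_T(y+\eta\zeta)$ and $X_T(y+\eta g)$ differ by at most*
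$$\big(2dT(1+|y|)\big)^C\,2^{-k}.$$

We apply this repeatedly to a normalised sum of independent vectors, each with $6k$-wise independent coordinates. That generator, and the replacement of its summands one at a time, were used by Kane (2011) for polynomial threshold functions. Its seed is short enough to enumerate. The proofs are in Appendix B.2.

## 5 Arbitrarily tight privacy certificates

Let $P$ and $Q$ be two output laws, with potentials $V_0,V_1\in\mathcal V_B$. Their escort has potential $V_\alpha=\alpha V_1-(\alpha-1)V_0$. Throughout, $\epsilon\in(0,1)$.

### 5.1 The full release

**Theorem 5.1.** *If $V_\alpha\in\mathcal V_B$, a deterministic algorithm returns $\widehat D$ with*
$$D_\alpha(Q\|P)\le\widehat D\le D_\alpha(Q\|P)+\epsilon$$
*at cost $\exp\big(C\log^C\frac{3d\alpha\log_2B}{(\alpha-1)\epsilon}\big)$.*

### 5.2 Task-projected releases

For a projected release the escort need not be log-concave. We can also certify the whole privacy profile
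$$\mathsf H(s)=\sup_A\{Q_U(A)-e^sP_U(A)\},\qquad s\in\mathbb R,$$
which gives the optimal parameters of approximate differential privacy for the pair.

**Theorem 5.2.** *Let $U$ be a task of dimension $r$ and put $b=3dB/\epsilon$. At cost $b^{Cr}\exp(C\log^Cb)$, a deterministic algorithm returns an explicit function $\widehat{\mathsf H}$ with*
$$\mathsf H(s)\le\widehat{\mathsf H}(s)\le e^\epsilon\,\mathsf H(s-\epsilon)+e^{-B}\qquad\text{for all }s.$$
*If $1+1/B\le\alpha\le B$ and $V_\alpha(x)\ge|x|/B-B$ for all $x$, it also returns $\widehat D$ with*
$$D_\alpha(Q_U\|P_U)\le\widehat D\le D_\alpha(Q_U\|P_U)+\epsilon.$$

**Remark 5.3 (Task awareness).** If $V_1-V_0$ depends only on $U^\top x$, the projection is sufficient, and Theorem 5.2 certifies the full release. Suppose that a Pufferfish framework has finitely many protected comparisons, each satisfying the hypotheses above. Then the largest $\widehat D$ is a valid privacy parameter, and it is within $\epsilon$ of the smallest valid one.

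**Example 5.4 (Dense quartic family).** Table 1 of Wirth et al. (2026) concerns the potentials
$$\tfrac12x^\top Ax+\tfrac\gamma4\textstyle\sum_ix_i^4-\tfrac\theta2(a^\top x)^2,$$
where $\theta$ depends on the secret. Their hypothesis keeps $A-\theta aa^\top$ positive definite up to the escort parameter, so Theorem 5.1 applies. Theorem 5.2 with $U=a$ gives the full privacy profile, and other choices of $U$ certify tasks that are not aligned with $a$. We need no smallness of $\gamma$ and no lower bound on the eigenvalues of $A-\theta aa^\top\succeq0$.

## 6 Conclusion

For convex quartic laws, the covariance determines the average curvature up to logarithmic factors. This gives covariance-matched Stein certificates without further assumptions, and it allows the privacy loss to be computed deterministically.

We have not optimised the powers of the logarithms, and do not know whether Theorem 3.1 needs any. Potentials of higher degree remain open, since our proofs use that the Hessian is quadratic. So does arbitrarily tight certification of general tasks whose dimension is proportional to $d$.

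## A Setup

We use the following published results. Here $X$ is isotropic and log-concave in $\mathbb R^d$, $\mathsf n$ is any seminorm, and $p\ge2$.

- **(F1)** The Poincaré constant of $X$ satisfies $C_P\le C\log(3d)$ (Klartag, 2023). A standard consequence is $\|f(X)-\mathbb Ef(X)\|_p\lesssim p\,\||\nabla f(X)|\|_p$.
- **(F2)** $\|\mathsf n(X)\|_p\le Cp\,\mathbb E\,\mathsf n(X)\lesssim p\,\mathbb E\,\mathsf n(g)$. The first inequality is Borell's lemma. The second is the theorem of Eldan and Lehec (2014) combined with (F1).
- **(F3)** $\operatorname{Var}\mathbb E[f(X)\mid X+\sqrt t\,g]\le\frac{C_P}{C_P+t}\operatorname{Var}f(X)$ (Klartag and Ordentlich, 2025).
- **(F4)** Under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{Var}f\le\mathbb E(\nabla^2W)^{-1}[\nabla f]$ (Brascamp and Lieb, 1976). If $\nabla^2W\succeq I$, the law is a 1-Lipschitz image of $g$ (Caffarelli, 2000).
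- **(F5)** If $f:\mathbb R^n\to\mathbb R^d$ is locally Lipschitz with polynomially growing derivative, then
$$\|\mathsf n(f(g)-\mathbb Ef(g))\|_p\le2\sqrt p\,\|\mathsf n(g_d)\|_2\,\big\|\|\nabla f(g)\|\big\|_p,$$
where $g_d$ is standard Gaussian in $\mathbb R^d$. This is the Gaussian inequality of Pisier (1986), combined with $\|\mathsf n(Ag)\|_p\le\sqrt p\,\|A\|\,\|\mathsf n(g_d)\|_2$.
- **(F6)** For matrices $A_j$ with at most $d^2$ rows and columns (Tropp, 2015),
$$\big\|\|\textstyle\sum_jg_jA_j\|\big\|_2\lesssim\|\sum_jA_j^\top A_j\|^{1/2}+\|\sum_jA_jA_j^\top\|^{1/2}.$$
- **(F7)** Let $\mathcal H$ denote negative differential entropy. If $\mu,P$ have finite second moments, $\mathcal H(P)<\infty$ and $\nu=\mu*\mathcal N(0,2hI)$, then $2h(\mathcal H(\nu)-\mathcal H(P))\le W_2(\mu,P)^2-W_2(\nu,P)^2$ (Durmus et al., 2019).

Sharper forms of part (ii) below are studied by El Khadir (2020).

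**Lemma A.1.** *For a convex quartic $V$ and all $x,z,u$:*

*(i) $|H'(x;z)[u]|\le2\sqrt{H(x)[u]\,F(z,z,u,u)}$, and hence $H(x+z)\preceq2H(x)+2\Phi(zz^\top)$;*

*(ii) $z\mapsto F(z)$ is convex, and $F(z,z,u,u)\le3\sqrt{F(z)F(u)}$;*

*(iii) $V(x+u)-V(x)-\nabla V(x)^\top u\ge c\,(H(x)[u]+F(u))$.*

*Proof.* By (1), $s\mapsto H(x+sz)[u]$ is a nonnegative quadratic. Its discriminant gives (i).

The Hessian of $F$ is $12\Phi(zz^\top)\succeq0$. Hence $F(z\pm u)\le8(F(z)+F(u))$. Adding these two inequalities gives $12F(z,z,u,u)\le14(F(z)+F(u))$. Replace $(z,u)$ by $(sz,u/s)$ and optimise to get (ii).

The left side of (iii) equals $\int_0^1(1-s)H(x+su)[u]\,ds$. The map $f\mapsto\int_0^1(1-s)|f(s)|\,ds$ is a norm on quadratics, so it controls their coefficients. ∎

The next lemma is the transport argument of Cordero-Erausquin (2017), specialised to quartics.

**Lemma A.2.** *Let $P$ be a convex quartic law, and let $Q$ have a smooth positive density and finite second moment. Let $x+\phi(x)$ be the Brenier map from $P$ to $Q$. Put $A=\nabla\phi\succ-I$, and split its spectrum as $A_1=\min(A,1)$ and $A_2=A-A_1\succeq0$. Then*
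$$\mathbb E_P\big[H[\phi]+F(\phi)+\|A_1\|_{\rm HS}^2+\operatorname{tr}A_2\big]\le C\,\mathrm{KL}(Q\|P).$$

*Proof.* The Brenier map is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). By change of variables,
$$\log\frac qp(x+\phi)=\big[V(x+\phi)-V(x)-\nabla V^\top\phi\big]+\big[\operatorname{tr}A-\log\det(I+A)\big]-\mathcal T_P\phi.$$
We have $\mathbb E_P\mathcal T_P\phi=0$. To see this, integrate by parts against cutoffs increasing to one, using $\phi\in L^2(P)$ and monotone convergence for $d+\operatorname{tr}A\ge0$. Now apply Lemma A.1(iii) and $s-\log(1+s)\ge c(\min(s,1)^2+(s-1)_+)$ for $s>-1$. ∎

## B Proofs omitted from previous sections

### B.1 Proofs for Section 3

Write $\Pi_E$ for the orthogonal projection onto $E$. The following proof iterates (F6), in the manner of Haagerup and Pisier (1993).

**Lemma B.1.** *Let $E'\subseteq E$ be subspaces and $\gamma\sim\mathcal N(0,\Pi_E)$. Put $W=\Pi_{E'}\Phi(\gamma\gamma^\top)\Pi_{E'}$ and $a=\|\mathbb EW\|$. Then $\big\|\|W\|\big\|_2\lesssim\sqrt{a\kappa}$. In particular, $\|N(g)\|_2\lesssim\sqrt\kappa$.*

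*Proof.* Let $\omega=\big\|\|W\|\big\|_2$ and $W(z,z')=\Pi_{E'}F(z,z',\cdot,\cdot)\Pi_{E'}$. Put $W_{ij}=W(e_i,e_j)$ for an orthonormal basis of $E$.

For an independent copy $\gamma'$, the matrix $W(\gamma,\gamma)-W(\gamma',\gamma')=W(\gamma+\gamma',\gamma-\gamma')$ has the law of $2W(\gamma,\gamma')$. Apply Jensen's inequality, then (F6) in $\gamma'$, and then (F6) to the block column $(W(e_i,\gamma))_i$. This gives
$$\omega\lesssim a+\big\|\textstyle\sum_{i,j}W_{ij}^2\big\|^{1/2}+\|(W_{ij})_{i,j}\|,$$
where the last term is the norm of a block matrix.

For the middle term, $2\sum W_{ij}^2=\mathbb E(W-\mathbb EW)^2\preceq\mathbb EW^2$. A nonnegative Gaussian quadratic form has $L^2$ norm at most $\sqrt3$ times its mean. So for a unit vector $v$,
$$\mathbb EW^2[v]\le\mathbb E\big(\|W\|\,W[v]\big)\le\sqrt3\,\omega a.$$

For the last term, the symmetry of $F$ shows that it is the supremum of $\langle F,M\otimes M'\rangle$ over $M,M'\in E'\otimes E$ of Hilbert–Schmidt norm one. Take a singular value decomposition $M=\sum_is_iv_iz_i^\top$, with $v_i\in E'$. Write the symmetric part of $M'$ as $\sum_jb_jy_jy_j^\top$ in an orthonormal basis of $E$. Since $\Phi(y_jy_j^\top)\succeq0$, two applications of Cauchy–Schwarz give
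$$\Big|\sum_{i,j}s_ib_jF(v_i,z_i,y_j,y_j)\Big|^2\le\sum_{i,j}s_i^2F(v_i,v_i,y_j,y_j)\cdot\sum_{i,j}b_j^2F(z_i,z_i,y_j,y_j)\le a\kappa.$$
Thus $\omega\lesssim a+\sqrt{\omega a}+\sqrt{a\kappa}$. As $a\le\kappa$, the claim follows. ∎

**Proof of Theorem 3.1.** The statement is affine invariant, so let $X\sim P$ be isotropic. We must show $\kappa\lesssim1$ and $\|H(0)\|\lesssim1$.

*Step 1: a trace bound on every subspace.* We claim that, for a universal $C_0$ and every subspace $E$,
$$\langle\Phi(\Pi_E),\Pi_E\rangle\le C_0\dim E.\tag{3}$$
Lemma A.2 and the convexity of $F$ give $F(\mathbb E_QX)\le C\,\mathrm{KL}(Q\|P)$. Apply this to the conditional law of $X$ given $Y=\Pi_E(X+g)$, and put $Z=\mathbb E[X\mid Y]$. The mutual information of $X$ and $Y$ is at most $\frac12\dim E$, so $\mathbb EF(Z)\le C\dim E$.

Comparison with the best linear predictor $Y/2$ gives $\operatorname{Cov}Z\succeq\Pi_E/2$. With an independent copy $Z'$, Lemma A.1(ii) yields
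$$\tfrac14\langle\Phi(\Pi_E),\Pi_E\rangle\le\mathbb EF(Z,Z,Z',Z')\le3\,\mathbb EF(Z).$$
This proves (3).

*Step 2: a bound on slices of $F$.* We claim that every unit vector $u$ satisfies
$$\|F(u,\cdot,\cdot,\cdot)\|_{\rm HS}^2\lesssim\kappa^{3/2}.\tag{4}$$
Set $E_0=\mathbb R^d$. Let $E_{j+1}\subseteq E_j$ be spanned by the eigenvectors of $\Pi_{E_j}\Phi(\Pi_{E_j})\Pi_{E_j}$ with eigenvalue above $2C_0$, and let $E_j'=E_j\ominus E_{j+1}$. By (3) the dimension at least halves at each step, so there are at most $1+\log_2d$ nonzero levels.

Choose an orthonormal basis adapted to the spaces $E'_j$. For any three basis vectors there is a $j$ such that one lies in $E_j'$ and all three lie in $E_j$. Put $M_j=\Phi(\gamma_j\gamma_j^\top)$ with $\gamma_j\sim\mathcal N(0,\Pi_{E_j})$. The variance formula for Gaussian quadratic forms gives
$$\|F(u,\cdot,\cdot,\cdot)\|_{\rm HS}^2\le3\sum_j\sum_{e_a,e_b\in E_j}|\Pi_{E'_j}F(u,e_a,e_b,\cdot)|^2\le\frac32\sum_j\mathbb E|\Pi_{E'_j}M_ju|^2.$$
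Since $M_j\succeq0$,
$$|\Pi_{E'_j}M_ju|^2\le\|\Pi_{E'_j}M_j\Pi_{E'_j}\|\;M_j[u].$$
By Lemma B.1 with $a\le2C_0$, the first factor has $L^2$ norm $\lesssim\sqrt\kappa$. The second has $L^2$ norm at most $\sqrt3\,\kappa$. This proves (4).

*Step 3: symmetrisation.* We pass to the sum and difference of two copies, as in Lieb (1990). Let $t=C_P\lesssim1$ and $Y=X+\sqrt t\,g$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put
$$S=\tfrac12(X+X'),\qquad D=\tfrac12(X-X').$$
By (F3), the matrix $G=\operatorname{Cov}D=\frac12\mathbb E\operatorname{Cov}(X\mid Y)$ satisfies $\frac14I\preceq G\preceq\frac12I$.

Given $(Y,S)$, the vector $D$ has potential $V(S+z)+V(S-z)+|z|^2/t$. This function is even, so the conditional mean of $D$ is zero. By (1), its Hessian is $2(H(S)+\Phi(zz^\top)+I/t)$. Therefore (F4) gives, for every unit vector $u$,
$$\tfrac12\le\mathbb E\big(H(S)+\Phi(DD^\top)+I/t\big)^{-1}[u].\tag{5}$$

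We also need a Poincaré inequality for $D$. Given $Y$, the pair $(X,X')$ is $1/t$-strongly log-concave, so $\operatorname{Var}(f(D)\mid Y)\le\frac t2\mathbb E[|\nabla f(D)|^2\mid Y]$. Moreover,
$$|\nabla_y\mathbb E[f(D)\mid Y=y]|^2=t^{-2}|\operatorname{Cov}(f(D),X+X'\mid Y=y)|^2\le\tfrac2t\operatorname{Var}(f(D)\mid Y=y).$$
The Poincaré constant of $Y$ is at most $2t$. The law of total variance now yields
$$\operatorname{Var}f(D)\le\tfrac52t\,\mathbb E|\nabla f(D)|^2.\tag{6}$$

*Step 4: the quartic part.* Put $M=\Phi(DD^\top)$. Let $u$ be a top unit eigenvector of $\mathbb EM=\Phi(G)$, with eigenvalue $\lambda\in[\kappa/4,\kappa/2]$. Write $\lambda u=Mu+v$, where $v=(\mathbb EM-M)u$. Applying (6) to each coordinate of $Mu$, and then (4), we obtain
$$\mathbb E|v|^2\le5t\,\|F(u,\cdot,\cdot,\cdot)\|_{\rm HS}^2\lesssim\kappa^{3/2}.$$
Dropping $H(S)$ in (5) gives
$$\tfrac12\lambda^2\le\mathbb E(M+I/t)^{-1}[Mu+v]\le2\lambda+2t\,\mathbb E|v|^2.$$
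Hence $\kappa^2\lesssim\kappa+\kappa^{3/2}$, that is, $\kappa\lesssim1$.

*Step 5: the Hessian at the mean.* By Lemma A.1(i),
$$H(0)\preceq2H(S)+2N(S)^2I\preceq2\big(1+tN(S)^2\big)\big(H(S)+I/t\big).$$
Apply (5) to a top unit eigenvector of $H(0)$, this time dropping $\Phi(DD^\top)$. We get $\|H(0)\|\le4(1+t\,\mathbb EN(S)^2)$. Finally, $\mathbb EN(S)^2\le\mathbb EN(X)^2\lesssim\kappa$ by convexity, (F2) and Lemma B.1. ∎

**Proof of Theorem 3.2.** We use the notation of Lemma A.2. Write $\mathcal K=\mathrm{KL}(Q\|P)$, which we may assume finite, and $\mathcal W^2=\mathbb E_P|\phi|^2=W_2(Q,P)^2$.

*Step 1: a cutoff.* Theorem 3.1, Lemma B.1 and (F2) give $\|N(X)\|_p\lesssim p$. By Lemma A.1(i), $\|H(x)\|\lesssim1+N(x)^2$.

Next we bound $N(\nabla V(X))$. For $Y=X+g$, integration by parts gives $\mathbb E[\nabla V(X)\mid Y]=\mathbb E[g\mid Y]$. Given $Y$, the law of $X$ is a 1-Lipschitz image of a Gaussian, by (F4). Jensen's inequality and a conditional application of (F5) show that
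$$\|N(\nabla V(X))\|_2\le\|N(g)\|_2\big(1+3\big\|\|H(X)\|\big\|_2\big)\lesssim1.$$
Then (F1) gives $\|N(\nabla V(X))\|_p\lesssim p^3$.

For $a>0$, let $\Pi$ be the spectral projection of $\Phi(I)$ onto $[0,a]$, and put $N_a(z)=\|\Pi\Phi(zz^\top)\Pi\|^{1/2}$. By Lemma B.1 and (F2), $\|N_a(X)\|_p\lesssim p\,a^{1/4}$.

Take $p$ to be a large multiple of $\log(3d/\epsilon)$. By Markov's inequality there are $R\ge1$ and $a>0$, with $R\lesssim1$ and $1/a\lesssim1$, such that the four quantities
$$8N_a(X),\qquad N(X)/R,\qquad N(\nabla V(X))/R,\qquad|X|/(R\sqrt d)$$
are all at most one outside an event of probability $(\epsilon/3d)^{C_1}$. Here $C_1$ is a universal constant as large as we please.

Let $\chi(x)$ be the product of the values of $\min(1,(2-s)_+)$ at these four quantities. Then $\chi$ is Lipschitz and compactly supported. On its support, $\|H\|\lesssim1$, $|\nabla\chi|\lesssim1$ and $N_a\le\frac14$.

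*Step 2: reduction to a trace.* Put $M=\Phi(\phi\phi^\top)$, so that $\operatorname{tr}M=\Phi(I)[\phi]$. The Cramér–Rao inequality and Lemma A.1(i) give
$$I\preceq H(0)+\Phi(I)\preceq2H(x)+2\Phi(xx^\top)+\Phi(I).\tag{7}$$
Splitting along $\Pi$ and $I-\Pi\preceq\Phi(I)/a$ shows that
$$\Phi(xx^\top)\preceq2N_a(x)^2I+2N(x)^2\Phi(I)/a.$$
Consequently, on the support of $\chi$,
$$|\phi|^2\lesssim H[\phi]+\operatorname{tr}M.\tag{8}$$

*Step 3: a Stein identity for the trace.* Write $H'=H'(x;\phi(x))$ and consider the vector field $\beta=H'\phi+\frac13M\phi$. Direct differentiation gives
$$\nabla\cdot\beta=2\operatorname{tr}M+\langle2H'+M,A_1+A_2\rangle.$$
We bound the inner product in three parts.

- Since $H(x+\phi/2)\succeq0$, we have $2H'+M\succeq-4H$. So $\langle2H'+M,A_2\rangle\ge-4\|H\|\operatorname{tr}A_2$.
- Since $A_1\succeq-I$, we have $\langle M,A_1\rangle\ge-\operatorname{tr}M$.
- Lemma A.1(i) in an eigenbasis of $H'$ gives $\|H'\|_{\rm HS}^2\le4\|H\|\operatorname{tr}M$. So $2|\langle H',A_1\rangle|\le\frac12\operatorname{tr}M+8\|H\|\|A_1\|_{\rm HS}^2$.

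Therefore
$$\nabla\cdot\beta\ge\tfrac12\operatorname{tr}M-8\|H\|\big(\|A_1\|_{\rm HS}^2+\operatorname{tr}A_2\big).$$

The identity $\mathbb E_P\mathcal T_P(\chi\beta)=0$ reads $\mathbb E[\chi\,\nabla\cdot\beta]=\mathbb E[\beta^\top z]$, where $z=\chi\nabla V-\nabla\chi$ satisfies $N(z)\lesssim1$. By Lemma A.1(i) and Cauchy–Schwarz for $M$,
$$|\beta^\top z|\le\big(2\sqrt{H[\phi]}+\sqrt{F(\phi)}\big)N(z)\,|\phi|.$$
With Lemma A.2 we obtain $\mathbb E[\chi\operatorname{tr}M]\lesssim\mathcal K+\sqrt{\mathcal K}\,\mathcal W$. By (8), the same bound holds for $\mathbb E[\chi|\phi|^2]$.

*Step 4: the remaining region.* From (7), Lemma A.1(ii) and $F(x)\le\kappa|x|^4$, we have at every point
$$|\phi|^2\le2H[\phi]+3\sqrt{\kappa F(\phi)}\,(2|x|^2+d)\le2H[\phi]+F(\phi)+C\kappa(|x|^4+d^2).$$
For large $C_1$ this gives $\mathbb E[(1-\chi)|\phi|^2]\le C\mathcal K+\epsilon/2$. Altogether $\mathcal W^2\le L(\mathcal K+\sqrt{\mathcal K}\,\mathcal W)+\epsilon/2$ with $L\lesssim1$, and hence $\mathcal W^2\le(L^2+2L)\mathcal K+\epsilon$. ∎

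**Proof of Corollary 3.3.** Take $P$ isotropic. Put $\Lambda(\theta)=\log\mathbb Ee^{\theta^\top X}\ge0$, and let $P_\theta$ be the corresponding tilt. With $\mathcal K=\mathrm{KL}(P_\theta\|P)$, Theorem 3.2 gives, for some $L_0\lesssim1$,
$$\Lambda(\theta)=\theta^\top\mathbb E_{P_\theta}X-\mathcal K\le|\theta|\sqrt{L_0\mathcal K+1}-\mathcal K\le|\theta|+L_0|\theta|^2/4.$$
For $|\theta|\le c$, Borell's lemma gives $\Lambda(\theta)\le C|\theta|^2$. Thus
$$\Lambda(\theta)\lesssim|\theta|^2\qquad\text{for all }\theta.\tag{9}$$
For $\alpha\ge2$, part (a) follows from $D_\alpha\le\Lambda(\alpha\delta)/(\alpha-1)$. For $\alpha<2$, use $D_\alpha\le D_2$.

For (b), replace $\delta$ by its orthogonal projection onto the task subspace, taken in the isotropic coordinates. This leaves $Q_U$ unchanged and makes $|\delta|=\Delta$. A change of variables gives
$$e^{(\alpha-1)D_\alpha(Q\|P)}=\mathbb E\exp\{V(X)+(\alpha-1)V(X+\alpha\delta)-\alpha V(X+(\alpha-1)\delta)\}.$$
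The exponent equals $\frac12\alpha(\alpha-1)H(X+s\delta)[\delta]$ for some $s\in[0,\alpha]$. It is therefore at most $\alpha(\alpha-1)(H(s\delta)[\delta]+M[X])$, where $M=\Phi(\delta\delta^\top)$.

Here $\|H(s\delta)\|\lesssim1$ and $\operatorname{tr}M\lesssim\Delta^2$. By (9) and Jensen's inequality in an eigenbasis of $M$, there is $L_1\lesssim1$ such that $\log\mathbb Ee^{vM[X]}\le L_1v\operatorname{tr}M$ whenever $0\le v\operatorname{tr}M\le1/L_1$. Taking $v=\alpha(\alpha-1)$ and applying data processing proves the upper bound.

For the lower bound, take $\theta$ in the task subspace. Hölder's inequality gives
$$\frac1\alpha D_\alpha(Q_U\|P_U)\ge\theta^\top\delta+\frac{\Lambda((\alpha-1)\theta)}{\alpha-1}-\frac{\Lambda(\alpha\theta)}\alpha.$$
By convexity and (9), $\frac d{ds}[\Lambda(s\theta)/s]\le\Lambda(2s\theta)/s^2\lesssim|\theta|^2$. Optimising over multiples $\theta$ of $\delta$ finishes the proof. ∎

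### B.2 Proofs for Section 4

Let $P$ be rounded. Theorem 3.1 gives $\kappa+\|H(m)\|\lesssim1$, so $w\lesssim1$ by Lemma B.1. Lemma A.1(i) and $\mathbb E_P\nabla V=0$ give
$$\|H(x)\|\le(2d)^C(1+|x|)^2,\qquad|\nabla V(x)|\le(2d)^C(1+|x|)^3.\tag{10}$$
The map $(I+h\nabla V)^{-1}$ is 1-Lipschitz, so $\xi\mapsto X_t(\xi)$ is $\sqrt{2\tau}$-Lipschitz. This map also moves the origin by at most $h|\nabla V(0)|$.

**Proof of Proposition 4.3.** We follow the approach of Durmus et al. (2019). Let $\nu_t$ be the law of $X_{t-1}+\sqrt{2h}\,\xi_t$, and put $\mathcal W_t=W_2(\mathcal L(X_t),P)$.

Induction on $t$ gives $\||X_t|\|_2\le\sqrt{2dht}+ht|\nabla V(0)|$. Gaussian concentration and (10) then give $\mathbb E_{\nu_t}|\nabla V|^2\le G:=(2d\tau)^C$, independently of $h$.

If $x'+h\nabla V(x')=x$, then $|\nabla V(x')|\le|\nabla V(x)|$ by monotonicity. Convexity gives, for every $z$,
$$2h\,(V(x)-V(z))\le|x-z|^2-|x'-z|^2+2h^2|\nabla V(x)|^2.$$
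Integrate this against an optimal coupling of $\nu_t$ and $P$, and add (F7):
$$2h\,\mathrm{KL}(\nu_t\|P)\le\mathcal W_{t-1}^2-\mathcal W_t^2+2h^2G.$$

Theorem 3.2 transfers to rounded laws by an affine change of variables. Together with the triangle inequality it gives, for some $1\le L\lesssim1$,
$$\mathcal W_{t-1}^2\le2L\,\mathrm{KL}(\nu_t\|P)+\epsilon^2/4+4hd.$$
Iterating the resulting recursion, we find
$$\mathcal W_T^2\le3d\,e^{-\tau/L}+\epsilon^2/4+4hd+2hLG.$$
Take $\tau=L\log(12d/\epsilon^2)$, and then take $T$ to be a sufficiently large power of $3d/\epsilon$, rounded to an integer. ∎

**Proof of Proposition 4.4.** We construct a polynomial in $\zeta$ that nearly solves (2). Until the last step, $\zeta$ is standard Gaussian. Write $\Theta$ for any quantity bounded by $(2dT(1+|y|))^C$. Put
$$m_t=\mathbb EX_t(y+\eta\zeta),\qquad H_t=H(m_t),\qquad K_t=H_t+I.$$
Then $|m_t|\le\Theta$ and $\|K_t\|\le\Theta$.

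*Step 1: a linear estimate.* For a sequence $v=(v_t)$ define
$$e(v)^2=h\sum_tK_t[v_t],\qquad e^*(v)^2=h\sum_tK_t^{-1}[v_t],\qquad\|v\|_\star=\max\big(e(v),\max_t|v_t|\big).$$
Suppose $v_0=0$ and $(I+hH_t)v_t=v_{t-1}+hb_t$. Taking inner products with $v_t$ and summing gives
$$\tfrac12|v_t|^2+h\sum_{s\le t}H_s[v_s]\le e^*(b)\,e(v).$$
Hence $e(v)^2\le(1+2\tau)e^*(b)e(v)$, and so
$$\|v\|_\star\le3\tau\,e^*(b).\tag{11}$$

*Step 2: a centred expansion.* Define polynomials $\Delta_{t,l}(\zeta)$, for $1\le l\le k$, by $\Delta_{0,l}=0$ and
$$(I+hH_t)\Delta_{t,1}=\Delta_{t-1,1}+\eta\sqrt{2h}\,\zeta_t,$$
$$(I+hH_t)\Delta_{t,l}=\Delta_{t-1,l}-h(f_{t,l}-\mathbb Ef_{t,l})\qquad(l\ge2).$$
Here, for $2\le l\le3k$ and with summation indices in $\{1,\dots,k\}$,
$$f_{t,l}=\frac12\sum_{i+j=l}H'(m_t;\Delta_{t,i})\Delta_{t,j}+\frac13\sum_{i+j+n=l}F(\Delta_{t,i},\Delta_{t,j},\Delta_{t,n},\cdot).$$
By induction, $\Delta_{t,l}$ has degree at most $l$ and mean zero. Set
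$$G_l=\sup_{|v|=1}\|\partial_v\Delta_{\cdot,l}\|_\star,\qquad M_l=\max_tN(\Delta_{t,l}).$$

Lemma A.1(i) and Cauchy–Schwarz give $\pm H'(m_t;z)\preceq N(z)K_t$ and $\pm F(z,z',\cdot,\cdot)\preceq N(z)N(z')K_t$. Differentiating the recursions and applying (11), we get $G_1\le5\tau\eta$ and
$$G_l\le3\tau\Big(\sum_{i+j=l}G_iM_j+\sum_{i+j+n=l}G_iM_jM_n\Big).$$

Put $p_l=k^2/l$ and $x_l=12\tau kw\,\|G_l\|_{p_l}$. For $l\le k$ we have $T^{1/p_l}\le2$. Since $\Delta_{t,l}$ is centred, (F5) gives
$$3\tau\|M_l\|_{p_l}\le x_l,\qquad\||\Delta_{t,l}|\|_{p_l}\le\sqrt d\,x_l.\tag{12}$$
Hölder's inequality now yields $x_l\le\sum_{i+j=l}x_ix_j+\sum_{i+j+n=l}x_ix_jx_n$ for $l\ge2$, and $x_1\le1/16$ by the choice of $\eta$.

The sums $\sigma_n=\sum_{l\le n}2^lx_l$ thus satisfy $\sigma_n\le\frac18+\sigma_{n-1}^2+\sigma_{n-1}^3$. By induction,
$$\sum_{l\le k}2^lx_l\le\tfrac14.\tag{13}$$

*Step 3: the residual.* Let $\widetilde X_t=m_t+\sum_{l\le k}\Delta_{t,l}$. Taylor's formula for the cubic map $\nabla V$ is exact, so
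$$\rho_t:=\widetilde X_t+h\nabla V(\widetilde X_t)-\widetilde X_{t-1}-\sqrt{2h}\,(y_t+\eta\zeta_t)=c_t+r_t,$$
where $c_t$ is deterministic and $r_t=h\sum_{l=k+1}^{3k}f_{t,l}$. As $p_{3k}\ge4$, Hölder's inequality with (12) and (13) gives
$$\||r_t|\|_2\le\Theta2^{-k},\qquad\||\widetilde X_t|\|_4\le\Theta.$$

It remains to bound $c_t$. The difference $u_t=X_t-\widetilde X_t$ has mean zero and satisfies
$$u_t+h\big(\nabla V(X_t)-\nabla V(\widetilde X_t)\big)=u_{t-1}-c_t-r_t.\tag{14}$$
Take the inner product with $u_t$ and then expectations. The term $c_t$ disappears, and monotonicity of $\nabla V$ gives $\||u_t|\|_2\le\||u_{t-1}|\|_2+\||r_t|\|_2$. Hence $\||u_t|\|_2\le\Theta2^{-k}$.

Now take the expectation of (14) itself. By (10) and Cauchy–Schwarz, $|c_t|\le\Theta2^{-k}$. Thus $\mathbb E|\rho_t|^2\le\Theta4^{-k}$.

*Step 4: moment matching.* For every value of $\zeta$, equation (14) and monotonicity give $|X_T-\widetilde X_T|\le\sum_t|\rho_t|$. Each $|\rho_t|^2$ is a polynomial of degree at most $6k$. So $\||X_T-\widetilde X_T|\|_2\le\Theta2^{-k}$ under every law that matches the Gaussian moments to that degree. The first two moments of $\widetilde X_T$ are the same under all these laws and are bounded by $\Theta$. The proposition follows. ∎

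**Lemma B.2.** *The first and second moments of a rounded convex quartic law can be computed deterministically to within $\epsilon$, at cost $\exp(C\log^C(3d/\epsilon))$.*

*Proof.* Choose $\tau,T$ by Proposition 4.3, with tolerance $c\epsilon/d$. Let $\bar w\lesssim1$ be the universal upper bound for $w$, and put $n=\lceil10^3\tau^2k\bar w\rceil^2$. Set $\xi=n^{-1/2}\sum_{j=1}^n\zeta^{(j)}$, where the $\zeta^{(j)}$ are independent and each has $6k$-wise independent standard Gaussian coordinates.

Replace the $\zeta^{(j)}$ by standard Gaussian vectors one at a time, applying Proposition 4.4 conditionally on the other summands. Each coordinate of the conditioned sum $y$ is Gaussian with variance at most one. The total error is therefore at most $n(2dT)^C2^{-k}$. This is below $\epsilon/4$ when $k$ is a large multiple of $\log(3d/\epsilon)$.

To make the seed finite, take $s$ with $2^s\ge dT$. Evaluating a random polynomial of degree below $6k$ over $\mathbb F_{2^s}$ gives $6k$-wise independent uniform labels $u_i\in\{0,\dots,2^s-1\}$, using $6ks$ bits. Let $\Psi$ be the normal distribution function and let the $v_i$ be independent uniform variables on $(0,1)$. Then $\zeta_i=\Psi^{-1}(2^{-s}(u_i+v_i))$ has the required law.

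Replacing each $v_i$ by $\frac12$ changes $\zeta_i$ by at most $C\sqrt{s2^{-s}}$ in $L^2$. Since $X_T$ is Lipschitz, the effect is below $\epsilon/4$ when $s$ is a large multiple of $\log(3d/\epsilon)$.

The seed now has $6ksn\lesssim1$ bits, and we average over all seeds. Each step of (2) minimises a strongly convex function, which the ellipsoid method does to inverse polynomial accuracy at polynomial cost. The quantiles are computed to the same accuracy. These errors accumulate only linearly, because $(I+h\nabla V)^{-1}$ is 1-Lipschitz. ∎

**Proof of Theorem 4.1.** Put $b=3dB/\epsilon$. The minimisers of $V$ lie in $\{|x|\le2B^2\}$. After a run of the ellipsoid method and a translation, we may assume $V(0)\le\min V+1$ and $V\in\mathcal V_{b^C}$. The definition of this class gives $|\log Z(V)|\le b^C$ and $\mathbb E_P|X|^2\le b^C$.

For $\lambda=e^s$, let $P_s$ be the convex quartic law with potential $V+\lambda|x|^2/2$. Let $\psi(s)$ be the logarithm of its normalising constant, and let $m_s,\Sigma_s$ be its mean and covariance. The Stein identity for $\phi(x)=x$, the bound $x^\top\nabla V(x)\ge V(x)-V(0)\ge-1$, and (F4) give
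$$\lambda\,\mathbb E_s|X|^2\le d+1,\qquad\operatorname{Var}_s(\lambda|X|^2/2)\le d+1.$$

We have $\psi'(s)=-\lambda\mathbb E_s|X|^2/2$ and $\frac d{ds}\mathbb E_sf=-\operatorname{Cov}_s(f,\lambda|X|^2/2)$. With Borell's lemma it follows that, for all $u\ne0$,
$$|\psi''|\le d+1,\qquad\Big|\frac d{ds}u^\top m_s\Big|\le C\sqrt{d\,\Sigma_s[u]},\qquad\Big|\frac d{ds}\log\Sigma_s[u]\Big|\le C\sqrt d.\tag{15}$$

Let $s_0$ be a large multiple of $\log b$. At the lower endpoint, Jensen's inequality gives
$$0\le\log Z(V)-\psi(-s_0)\le e^{-s_0}\mathbb E_P|X|^2\le\epsilon/4.$$
At the upper endpoint, $V-V(0)\ge-1$ implies
$$\big\|e^{V(0)-V(g/\sqrt\lambda)}-1\big\|_2\le b^C/\sqrt\lambda.$$
So $\psi(s_0)$ is within $\epsilon/4$ of $-V(0)+\frac d2\log(2\pi e^{-s_0})$, and multiplication by $e^{s_0/2}$ rounds $P_{s_0}$.

Move from $s_0$ to $-s_0$ in equal steps of length at most $\iota=c\epsilon/(d^2s_0)$. At each step, apply Lemma B.2 with tolerance $\iota$ in the current rounded coordinates. Use the computed mean and covariance to standardise the next law, which is then rounded by (15).

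The same moments give $\psi'$ to within $Cd^2\iota$, because $\lambda\mathbb E_s|X|^2\le d+1$. By (15), the resulting Riemann sum approximates $\psi(s_0)-\psi(-s_0)$ to within $Cs_0d^2\iota\le\epsilon/2$. There are $O(s_0/\iota)$ steps, and $1/\iota$ is polynomial in $d\log_2(B)/\epsilon$. This gives the stated cost. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 5.1.** We have
$$D_\alpha(Q\|P)=\frac{\log Z(V_\alpha)-\alpha\log Z(V_1)+(\alpha-1)\log Z(V_0)}{\alpha-1}.$$
Apply Theorem 4.1 three times with tolerance $\epsilon(\alpha-1)/(4\alpha)$. The total error is at most $\epsilon/2$. Add $\epsilon/2$ to the result. ∎

**Proof of Theorem 5.2.** Write $x=Uy+U_\perp z$. The density of $P_U$ is
$$p_U(y)=Z(V_0)^{-1}\int e^{-V_0(Uy+U_\perp z)}\,dz,$$
and likewise for $q_U$. Hölder's inequality gives $q_U^\alpha p_U^{1-\alpha}(y)\le\int q^\alpha p^{1-\alpha}\,dz$.

The growth assumptions therefore provide $R\le b^C$ such that $q_U$ has integral at most $e^{-b}$ outside $[-R,R]^r$. Under the additional hypotheses on $\alpha$ and $V_\alpha$, so does $q_U^\alpha p_U^{1-\alpha}$.

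For $y\in[-2R,2R]^r$, the slices of $V_0$ and $V_1$ are convex quartics in $\mathcal V_{b^C}$. Hence $|\log p_U|$ and $|\log q_U|$ are at most $b^C$ there. Both logarithms are concave by Prékopa's theorem, so they are $b^C$-Lipschitz on $[-R,R]^r$.

Divide this cube into $b^{Cr}$ cells, and apply Theorem 4.1 to the slices through their centres and to $V_0,V_1$. This gives piecewise constant functions $\hat p,\hat q$ whose logarithms are within $\epsilon'=\epsilon/(16B)$ of $\log p_U,\log q_U$ throughout the cube. Define
$$\widehat{\mathsf H}(s)=e^{-B}+\int_{[-R,R]^r}\big(e^{\epsilon'}\hat q-e^{s-\epsilon'}\hat p\big)_+.$$
Since $\mathsf H(s)=\int(q_U-e^sp_U)_+$, we obtain
$$\mathsf H(s)\le\widehat{\mathsf H}(s)\le e^{2\epsilon'}\mathsf H(s-4\epsilon')+e^{-B},$$
which implies the first claim.

Finally, $\int q_U^\alpha p_U^{1-\alpha}\ge1$. Hence $\frac1{\alpha-1}\log\int_{[-R,R]^r}\hat q^\alpha\hat p^{1-\alpha}$ differs from $D_\alpha(Q_U\|P_U)$ by at most
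$$\frac{(2\alpha-1)\epsilon'+2e^{-b}}{\alpha-1}\le\frac\epsilon2.$$
Adding $\epsilon/2$ gives $\widehat D$. ∎
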